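\documentclass[a4paper]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\title{Convergent Laplace approximations of high-dimensional integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsubsection*{Summary}
The order-$k$ Laplace approximation to a $d$-dimensional log-integral
typically has error of size $\sum_j n_j^{-k}$, where $n_j$ is the effective
sample size for coordinate $j$. The underlying series usually diverges, so
raising the order does not remove this error. For a class of analytic
integrands, we prove that adding $q$ further terms of the series, with explicit
weights, multiplies the error bound by $\exp(-cq^\gamma)$, uniformly in $d$.
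The resulting approximations converge to the exact log-integral while the $n_j$
stay fixed. In logistic and Poisson models with dependent random intercepts, a
number of terms polynomial in $\log d$ gives a vanishing error, even when $d$
is proportional to the sample size.
\\ \\ \textbf{Keywords}: Borel summation; Cluster expansion; Generalized linear
mixed model; Intractable likelihood

\section{Introduction}
Likelihoods for models with latent variables are integrals
\[
 L=\int_{\R^d}\exp\{-g(u)\}\,du ,
\]
whose dimension often grows with the amount of data. Laplace approximations
replace $\ell=\log L$ by an expression in the derivatives of $g$ at its
minimum.

Shun and McCullagh (1995) expand $\ell$ as a formal series. Ogden (2018) gives
each coordinate an effective sample size $n_j$, assumes that the normalized
derivative arrays have bounded row sums, and obtains the rate
$\sum_j n_j^{-k}$ for the order-$k$ approximation by bounding each term of the
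series. Remainder bounds in growing dimension are proved by Tang and Reid
(2025) and Katsevich (2024). Katsevich and Katsevich (2026) obtain the error
$O(d^{k+1}/\lambda^k)$, up to logarithms for small $d$, when $g/\lambda$ has
unit Hessian and derivatives bounded in operator norm. In a random intercept
model $\lambda$ is the cluster size, so this requires fewer clusters than
observations per cluster. Fixed-order expansions which are uniform in the
dimension are known for related problems in mathematical physics (Helffer and
Sj\"ostrand, 1992; Sj\"ostrand, 2000).

In all of these results, the error is small because the information per
coordinate tends to infinity. In Section \ref{sec:main} we remove that
requirement. We prove the bound $K^kk!\sum_jn_j^{-k}$ for all orders and
dimensions simultaneously. We then show that reweighting the later terms of the
same series reduces this bound by a factor which can be made arbitrarily small.
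The $n_j$ need only exceed a constant that does not depend on $d$. Our
conditions are stronger than those of Ogden (2018), and in Section
\ref{sec:glmm} we check them for binary and count responses in a class of
models containing both examples from that paper.

The proof shows that the series for $\ell$ is Borel summable, uniformly in $d$.
For Borel summability of Laplace integrals in fixed dimension, see Serone et
al.\ (2017). Using a cluster expansion to make such a result uniform in the
volume goes back to work on polynomial field theories (Eckmann et al., 1975).
Our weights come from the conformal mapping method used by Le Guillou and
Zinn-Justin (1977). What we add is a treatment of non-polynomial integrands
with unequal $n_j$ and no underlying lattice, together with error bounds for a
finite number of terms.

\section{Error in damped approximations to the log-integral}
\label{sec:main}
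\subsection{The Laplace series}
Let $\hat u$ minimize $g$, and put $G(v)=g(\hat u+v)-g(\hat u)$. For a vector
of indices $I=(j_1,\ldots,j_p)$, write $G_I$ for the corresponding partial
derivative, and $g_I=G_I(0)$. With $g^{(2)}$ the Hessian at $\hat u$, the
first-order approximation is
\[
 \tilde\ell_1=\tfrac d2\log(2\pi)-\tfrac12\log\det g^{(2)}-g(\hat u).
\]
If $g$ is replaced by $\lambda g$ and $\lambda\to\infty$ with $d$ fixed, then
$\ell-\tilde\ell_1$ has the classical asymptotic series
$\sum_{l\ge1}e_l\lambda^{-l}$. The coefficient $e_l$ is the level-$l$
contribution of Ogden (2018), and involves derivatives of order at most $2l+2$.
The order-$k$ approximation is $\tilde\ell_k=\tilde\ell_1+\sum_{l=1}^{k-1}e_l$,
with error $\epsilon_k=\tilde\ell_k-\ell$.

\subsection{Damped approximations}
For $0<a<1$ and $\rho\ge1$, define the mutually inverse functions
\[
 \varphi(z)=\rho\{(1-z)^{-a}-1\},\qquad z(t)=1-(1+t/\rho)^{-1/a}.
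\]
Given integers $k\ge1$ and $q\ge0$, let $P_l$ be the Taylor polynomial of
$\varphi^l$ at zero of degree $k+q-1$. The damped approximation is
\[
 \tilde\ell_{k,q}=\tilde\ell_k+\sum_{l=k}^{k+q-1}w_le_l,\qquad
 w_l=\frac1{l!}\int_0^\infty e^{-t}P_l\{z(t)\}\,dt ,
\]
with error $\epsilon_{k,q}=\tilde\ell_{k,q}-\ell$. In particular,
$\epsilon_{k,0}=\epsilon_k$. The weights depend only on $l$, $k+q$, $a$ and
$\rho$. They lie in $[0,1]$, because $\varphi$ has non-negative Taylor
coefficients.

\subsection{Assumptions}
For an array $F$, let $\|F\|$ be the largest sum of absolute entries obtained
by fixing one index and summing over the others. Choose normalizing terms
$n_1,\ldots,n_d>0$, and write
\[
 f_I=g_I\prod_{j\in I}n_j^{-1/|I|},\qquad n_*=\min_jn_j,\qquad
 \kappa=\max_j\sum_{i\ne j}|f_{ij}| .
\]
Let $f^{(p)}$ be the array of the $f_I$ with $|I|=p$. Ogden (2018) assumes a
unique minimum, and bounded row sums for $[f^{(2)}]^{-1}$ and for each
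$f^{(p)}$ with $p\ge3$.

Those assumptions control each $e_l$, but a bound on the remainder needs more
information about $g$ away from $\hat u$. For example, let $d=1$, and let $g$
be smooth with a unique minimum, equal to $nu^2/2$ near zero, and at most $1$
on $[-1,1]$. Then $\tilde\ell_k=\frac12\log(2\pi/n)$ for every $k$, while
$\ell\ge\log2-1$.

We fix a constant $A\ge1$, and write $\psi(t)=\min(t^2,|t|)$ and
$\omega_0=\pi/2+1/A$.

\begin{condition}\label{c:growth}
There are $\alpha\in[0,1]$ and continuous, piecewise linear functions
$\chi_j:\R\to\R$, with $|\chi_j'|\le1$ and $\chi_j(t)=\alpha t$ for
$|t|\le1/A$, such that the following holds with
$\chi(t)=(\chi_1(t_1),\ldots,\chi_d(t_d))$. The function $G$ extends
holomorphically to a neighbourhood of
$\{t-\ii s\chi(t):t\in\R^d,\ 0\le s\le1\}$, and
\begin{equation}\label{eq:growth}
 \re\big[e^{\ii\omega}G\{t-\ii s\chi(t)\}\big]\ge A^{-1}\sum_jn_j\psi(t_j)
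 \qquad(t\in\R^d),
\end{equation}
both when $\omega=0$, $0\le s\le1$, and when $\omega=\omega_0$, $s=1$.
\end{condition}

The case $\omega=s=0$ is an ordinary growth condition. The others say that the
phase of $G$ can be turned slightly by bending each axis of integration.
Convexity is not required.

If $I$ has a repeated index, put $\bar f_I=|f_I|$. If its indices are distinct,
put
\[
 \bar f_I=\sup_{t\in\R^d}|G_I\{t-\ii\chi(t)\}|\prod_{j\in I}n_j^{-1/|I|}.
\]

\begin{condition}\label{c:deriv}
The arrays $\bar f^{(p)}$ satisfy $\|\bar f^{(p)}\|\le A^pp!$ for all $p\ge2$.
\end{condition}

\subsection{Error bounds}
The two theorems below are proved in Appendix \ref{app:main}. Throughout, we
take $a=1/(10A)$ and $\gamma=a/(1+a)$.

\begin{theorem}\label{thm:main}
There is a constant $K$, depending only on $A$, with the following property.
Suppose Conditions \ref{c:growth} and \ref{c:deriv} hold, $n_*\ge K$ and
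$\kappa\le1/K$. Then for all $d\ge1$, $k\ge1$, $q\ge0$ and $1\le\rho\le n_*/K$,
\begin{equation}\label{eq:main}
 |\epsilon_{k,q}|\le K^kk!\,
 \exp\big\{-K^{-1}\min(q,\,q^\gamma\rho^{1-\gamma})\big\}\sum_{j=1}^dn_j^{-k}.
\end{equation}
\end{theorem}

For $q=0$ and fixed $k$, this is the rate of Ogden (2018). Taking $k=\rho=1$
gives
\begin{equation}\label{eq:conv}
 |\epsilon_{1,q}|\le d\exp(-q^\gamma/K).
\end{equation}
So $\tilde\ell_{1,q}\to\ell$ as $q\to\infty$, and the error is at most
$\delta<1$ once $q\ge\{K\log(d/\delta)\}^{1/\gamma}$. In the unbalanced example
of Ogden (2018), all but one of the $n_j$ equal $\log d$, and the rate diverges
for every fixed order. There \eqref{eq:main}, with $\rho=n_*/K$, gives error at
most $1/d$ from $O(\log d)$ terms.

Without the assumption on the phase, we still obtain an exponentially small
error by letting the order vary with the coordinate. Label the coordinates so
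that $n_1\le\cdots\le n_d$. Let $e_l^{[j]}$ be the level-$l$ contribution when
$u_i$ is held at $\hat u_i$ for all $i<j$, with $e_l^{[d+1]}=0$.

\begin{theorem}\label{thm:local}
Make the assumptions of Theorem \ref{thm:main}, but require \eqref{eq:growth}
only for $\omega=0$, so that $\chi=0$ is allowed. For any positive integers
$k_1,\ldots,k_d$,
\[
 \Big|\tilde\ell_1+\sum_{j=1}^d\sum_{l=1}^{k_j-1}
 \big(e_l^{[j]}-e_l^{[j+1]}\big)-\ell\Big|
 \le\sum_{j=1}^dK^{k_j}k_j!\,n_j^{-k_j}.
\]
\end{theorem}

If every $k_j=k$, the left side is $|\epsilon_k|$. If
$k_j=\lfloor n_j/K\rfloor$, the right side is at most $4\sum_j2^{-n_j/K}$,
since $k!\le2^{1-k}k^k$.

\subsection{Linear reparameterizations}
An invertible linear change of variables leaves each $e_l$ and each
$\epsilon_{k,q}$ unchanged, so $\kappa$ need only be small in some
parameterization. This lets us treat strongly dependent coordinates.
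Propositions \ref{p:reparam} to \ref{p:alldata} are proved in Appendix
\ref{app:examples}.

\begin{proposition}\label{p:reparam}
Let $B\ge1$. Suppose $G$ is convex and extends holomorphically to a
neighbourhood of $\Omega=\{zv:v\in\R^d,\ |z-1|\le1/B\}$, with
$|G(zv)|\le BG(v)$ for all such $z$ and $v$. Suppose that for each $p\ge2$ the
array with entries $\sup_\Omega|G_I|\prod_{j\in I}n_j^{-1/p}$, $|I|=p$, has
norm at most $B^pp!$, and that $[f^{(2)}]^{-1}=WW^T$ for a square matrix with
$\|W\|\le B$. Then, after a linear reparameterization, Conditions
\ref{c:growth} and \ref{c:deriv} hold with $\kappa=0$, with every normalizing
term equal to $n_*$, and with $A$ depending only on $B$.
\end{proposition}

For instance, the binomial series for $[f^{(2)}]^{-1/2}$ provides $W$ whenever
$f^{(2)}$ is within $1-1/B$ of the identity in norm. We do not know whether a
bound on $\|[f^{(2)}]^{-1}\|$ could replace the bound on $\|W\|$.

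\subsection{Lower bounds}
\begin{proposition}\label{p:lower}
The following functions satisfy Conditions \ref{c:growth} and \ref{c:deriv},
with $\kappa=0$ and an absolute constant $A$.

(a) Let $g(u)=\sum_jn_j(e^{u_j}-1-u_j)$, with $n_*\ge1$. Then
$|\epsilon_k|\to\infty$ as $k\to\infty$. For an absolute constant $c>0$,
\[
 \inf_k|\epsilon_k|\ge c\sum_jn_j^{-1}e^{-2\pi n_j},\qquad
 |\epsilon_k|\ge c^kk!\sum_jn_j^{-k}\quad(k\text{ odd},\ k\le n_*).
\]

(b) For $m\ge1$, an integer $p\ge2$ and all $n_j=m$, let
\[
 g_0(u)=\frac m2\sum_ju_j^2,\qquad
 g_1(u)=g_0(u)+\frac m8\sum_j\Big(\frac{u_j^2}{1+u_j^2}\Big)^p .
\]
Their derivatives of order less than $2p$ agree at the minimum, but their
log-integrals differ by at least $d\exp\{-3(pm)^{1/2}\}/32$.
\end{proposition}

By (a), the factorial in \eqref{eq:main} is needed. Moreover, if the $n_j$ are
bounded and $d\to\infty$, ordinary Laplace approximations can fail however the
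order is chosen. By (b), no method based on the derivatives at $\hat u$ can
converge geometrically in the order of derivatives used, uniformly over our
class. So the stretched-exponential form of \eqref{eq:conv} cannot be avoided,
although we do not claim that our exponent $\gamma$ is sharp.

\section{Application to generalized linear mixed models}
\label{sec:glmm}
\subsection{The model and its likelihood}
Given $u\sim N_d(0,Q^{-1})$, let the responses $y_i$ be independent, with
densities proportional to $\exp\{y_i\eta_i-b(\eta_i)\}$, where
$\eta_i=x_i^T\beta+Z_i^Tu$. We take $b(\eta)=\log(1+e^\eta)$ for binary
responses and $b(\eta)=e^\eta$ for counts. The parameter $\theta$ determines
$\beta$ and $Q$. Writing $\hat\eta_i=x_i^T\beta+Z_i^T\hat u$, the likelihood is
an integral of the type above, with
\[
 G(v)=\sum_ih_i(Z_i^Tv)+\tfrac12v^TQv,\qquad
 h_i(z)=b(\hat\eta_i+z)-b(\hat\eta_i)-b'(\hat\eta_i)z .
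\]

\subsection{Random intercept models}
Suppose that observation $i$ belongs to cluster $c(i)$, and that
$Z_i^Tu=u_{c(i)}$. We normalize by the fitted information in each cluster,
$n_j=\sum_{i:c(i)=j}b''(\hat\eta_i)$.

\begin{proposition}\label{p:intercept}
Suppose $|x_i^T\beta|\le B$ for all $i$, and $\|Q\|\le B$. There are constants
$A$ and $K$, depending only on $B$, such that \eqref{eq:main} holds for every
binary or count data set with $n_*\ge K$. The two-level and multilevel random
intercept models have $\|Q\|\le2\sigma_2^{-2}$, where $\sigma_2^2$ is the
variance of the effects for the lowest level of clusters.
\end{proposition}

In the multilevel model, as in Ogden (2018), $u_j$ is the sum of the
independent effects of all the nested clusters containing cluster $j$. The
constants do not depend on the number of levels or on the sizes of the
higher-level clusters, and no bound on $\hat u$ is needed.

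\subsection{Other designs}
\begin{proposition}\label{p:design}
For binary responses, suppose that $|\hat\eta_i|\le B$, $\sum_j|Z_{ij}|\le B$,
$\sum_i|Z_{ij}|\le Bm$ and $\|Q\|\le Bm$. Suppose also that
$m[g^{(2)}]^{-1}=WW^T$ for a square matrix with $\|W\|\le B$. Then
\eqref{eq:main} holds with all $n_j=m$, provided that $m\ge K$, where $A$ and
$K$ depend only on $B$.
\end{proposition}

Here each observation may involve several random effects, as in models with
random slopes.

\subsection{Consequences for likelihood inference}
Inference calls for a bound that is uniform in $\theta$. With many clusters of
bounded size, it must also allow for clusters in which every response is zero.
For many models we can dispense with conditions on the data altogether.

\begin{proposition}\label{p:alldata}
In the setting of Proposition \ref{p:intercept}, suppose that $Q_{ij}\le0$ for
$i\ne j$, that $\sum_iQ_{ij}\ge1/B$ for all $j$, and that each cluster has
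between $m$ and $Bm$ observations. There is a constant $m_0$, depending only on
$B$, such that if $m\ge m_0$ then \eqref{eq:main} and \eqref{eq:conv} hold for
every possible response vector.
\end{proposition}

This covers independent random intercepts, stationary first-order
autoregressions with positive correlation, and proper conditional
autoregressions with positive dependence on graphs of bounded degree. In the
last two cases the likelihood does not factorize.

Fix $m\ge m_0$, so that $d$ is proportional to the sample size, and take
$\rho=1$ and $q=\lceil(2K\log d)^{1/\gamma}\rceil$. On any parameter set
$\Theta$ where the assumptions hold with a common $B$,
\[
 \sup_y\,\sup_{\theta\in\Theta}
 |\tilde\ell_{1,q}(\theta)-\ell(\theta)|\le1/d .
\]
Every likelihood ratio statistic computed from $\tilde\ell_{1,q}$ is then
within $4/d$ of its exact value. We have not optimized $m_0$ or $K$, and we do
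not address the cost of computing $e_l$ for large $l$.

\begin{appendices}
\section{Proof of main results}\label{app:main}
Constants in this appendix depend only on $A$, and $n_1\le\cdots\le n_d$. Write
$v=t-\ii\chi(t)$. For $S\subseteq\{1,\ldots,d\}$, let $v_S$ agree with $v$ on
$S$ and vanish elsewhere. For $0\le\arg\lambda\le\omega_0$, define
$Z_\emptyset=1$ and
\begin{equation}\label{eq:Z}
 Z_S(\lambda)=\int_{\R^S}e^{-\lambda G(v_S)}
 \prod_{j\in S}\Big(\frac{\lambda g_{jj}}{2\pi}\Big)^{1/2}
 \{1-\ii\chi_j'(t_j)\}\,dt_j .
\end{equation}
For $0\le\omega\le\omega_0$ we have $e^{\ii\omega}=c_1+c_2e^{\ii\omega_0}$,
with $c_1,c_2\ge0$ and $c_1+c_2\ge1$. So \eqref{eq:growth} gives
\begin{equation}\label{eq:stable}
 \re\{\lambda G(v)\}\ge A^{-1}|\lambda|\sum_jn_j\psi(t_j).
\end{equation}
Thus $Z_S$ is continuous on the sector and holomorphic in its interior. For
$\lambda>0$ we may replace $\chi$ by zero in \eqref{eq:Z}. This follows from
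Stokes' theorem on $\{t-\ii s\chi(t):0\le s\le1,\ t\in[-R,R]^S\}$, since by
\eqref{eq:growth} the contribution of the sides vanishes as $R\to\infty$.

Let $K_0$ be a constant to be chosen, and put
\[
 \lambda_0=K_0/n_*,\qquad
 \mathcal D=\{\lambda:|\lambda|\ge\lambda_0,\ 0\le\arg\lambda\le\omega_0\}.
\]
Call $F$ \emph{regular} if it is continuous on $\mathcal D$, holomorphic in the
interior, real on the real axis, and has an asymptotic series
$\sum_{l\ge0}F_l\lambda^{-l}$. Write
\[
 R_kF=F-\sum_{l<k}F_l\lambda^{-l},\qquad
 \|F\|_{(n)}=\sup_{k\ge0}\,\sup_{\lambda\in\mathcal D}
 \frac{|R_kF(\lambda)|}{k!}\Big(\frac{n|\lambda|}{K_0}\Big)^k .
\]
This norm increases with $n$, and $|F_l|\le\|F\|_{(n)}\,l!\,(K_0/n)^l$.

\begin{lemma}\label{l:key}
The constant $K_0$ can be chosen so that, if Conditions \ref{c:growth} and
\ref{c:deriv} hold and $\kappa\le1/K_0$, there are regular functions $\Phi_j$
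with $\|\Phi_j\|_{(n_j)}\le1$ and
\[
 \log Z_{\{j,\ldots,d\}}(\lambda)=\sum_{i\ge j}\Phi_i(\lambda)
 \qquad(\lambda\ge\lambda_0,\ j=1,\ldots,d).
\]
If \eqref{eq:growth} is assumed only for $\omega=0$, the same holds with
$\mathcal D=[\lambda_0,\infty)$.
\end{lemma}

We first deduce the theorems. Take $K\ge12K_0$, so that $\lambda_0\le1/12$.

\begin{proof}[Proof of Theorem \ref{thm:local}]
By uniqueness of asymptotic series, the coefficient of $\lambda^{-l}$ in
$\Phi_j$ is $e_l^{[j]}-e_l^{[j+1]}$ for $l\ge1$, and
$\sum_jR_1\Phi_j(1)=\ell-\tilde\ell_1$. The error is therefore
$-\sum_jR_{k_j}\Phi_j(1)$, and Lemma \ref{l:key} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the argument behind Watson's theorem (see Sokal, 1980), keeping
track of $N_k=\sum_jn_j^{-k}$. For $k\ge1$ let $R_k=\sum_jR_k\Phi_j$, extended
to $|\arg\lambda|\le\omega_0$ by Schwarz reflection. Then
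$R_k(1)=\ell-\tilde\ell_k$, and
\[
 |R_k(\lambda)|\le k!\,K_0^kN_k|\lambda|^{-k},\qquad
 |e_l|\le l!\,K_0^kN_k\lambda_0^{l-k}\quad(l\ge k).
\]
For $|\arg t|<1/A$, define the holomorphic function
\[
 \mathcal B_k(t)=\frac1{2\pi\ii}\int e^{\lambda t}R_k(\lambda)\,
 \frac{d\lambda}\lambda ,
\]
integrating upwards along the boundary of
$\{|\lambda|\ge\lambda_1,\ |\arg\lambda|\le\omega_0\}$. By Cauchy's theorem,
the choice of $\lambda_1\ge\lambda_0$ does not matter. On the two rays
$|e^{\lambda t}|\le1$, so
$|\mathcal B_k(t)|\le2k!\,K_0^kN_k\lambda_1^{-k}e^{\lambda_1|t|}$. Taking
$\lambda_1=\lambda_0+k/|t|$ gives
\begin{equation}\label{eq:borel}
 |\mathcal B_k(t)|\le2N_k(eK_0|t|)^ke^{\lambda_0|t|}.
\end{equation}
Hankel's formula gives $\mathcal B_k-\mathcal B_{k+1}=e_kt^k/k!$. By
\eqref{eq:borel}, $\mathcal B_k(t)\to0$ as $k\to\infty$ for small $t$, so for
such $t$ we have $\mathcal B_k(t)=\sum_{l\ge k}e_lt^l/l!$. Using the bound on
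$e_l$, this series extends $\mathcal B_k$, and \eqref{eq:borel}, to
\[
 \mathcal E=\{|\arg t|<1/A\}\cup\{|t|<1/(2\lambda_0)\}.
\]
With $\lambda_1=\lambda_0<1$, Fubini's theorem and the residue theorem give
\[
 \int_0^\infty e^{-t}\mathcal B_k(t)\,dt
 =\frac1{2\pi\ii}\int\frac{R_k(\lambda)}{\lambda(1-\lambda)}\,d\lambda
 =\ell-\tilde\ell_k .
\]

Next, $\varphi$ maps the open unit disc into $\mathcal E$. Indeed,
$w=(1-z)^{-a}$ has $|\arg w|<a\pi/2$. If $|w|\le2$, then
$|\varphi(z)|\le3\rho<1/(2\lambda_0)$. Otherwise
\[
 |\arg(w-1)|\le\frac{\sin(a\pi/2)}{\cos(a\pi/2)-1/2}\le4a<1/A .
\]
So $F=\mathcal B_k\circ\varphi$ is holomorphic in the disc. Its Taylor
polynomial of degree $k+q-1$ is $F^*=\sum_{l=k}^{k+q-1}e_lP_l/l!$, and hence
\[
 \epsilon_{k,q}=\int_0^\infty e^{-t}(F^*-F)\{z(t)\}\,dt .
\]
Fix $t>0$, and put $z=z(t)$ and $z_1=2z/(1+z)$. Since
$(1+z)^a-1\le az\le t/\rho$,
\[
 \varphi(z_1)=(1+z)^at+\rho\{(1+z)^a-1\}\le3t .
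\]
Thus $|\varphi|\le3t$ on the circle of radius $z_1$. Cauchy's estimates on this
circle, with $z/z_1=(1+z)/2$, give
\[
 |(F^*-F)(z)|\le2N_k(3eK_0t)^ke^{t/4}\,\frac2{1-z}\Big(\frac{1+z}2\Big)^q .
\]
As $(1-z)^{-1}\le(1+t)^{1/a}\le Ce^{t/4}$, we obtain
\[
 |\epsilon_{k,q}|\le4CN_k(3eK_0)^k\int_0^\infty t^ke^{-t/4}
 \exp\Big\{-\frac t4-\frac q2(1+t/\rho)^{-1/a}\Big\}dt .
\]
Let $q_*=\min(q,q^\gamma\rho^{1-\gamma})$. If $t\ge q_*$, the last exponential
is at most $e^{-q_*/4}$. If $t<q_*$, then
$1+t/\rho\le2\max\{1,(q/\rho)^\gamma\}$. Since $1-\gamma/a=\gamma$, this gives
$q(1+t/\rho)^{-1/a}\ge2^{-1/a}q_*$. So the integral is at most
$4^{k+1}k!\exp(-2^{-1-1/a}q_*)$, and \eqref{eq:main} follows for large enough
$K$.
\end{proof}

The proof of Lemma \ref{l:key} rests on two auxiliary results. The first is a
many-body version of the tree inequality of Brydges, Battle and Federbush, and
uses their interpolation argument (Brydges and Federbush, 1978; Brydges, 1986).
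For a use of the two-body inequality with unbounded variables, see Abdesselam
et al.\ (2009).

Let $E$ be a complex function on the subsets of a finite set $X$, with
$E(\emptyset)=0$. Define $V_D$ and $U_D$, for non-empty $D$, recursively by
\begin{equation}\label{eq:UV}
 E(S)=\sum_{\emptyset\ne D\subseteq S}V_D,\qquad
 e^{-E(S)}=\sum_{\mathcal P}\prod_{D\in\mathcal P}U_D ,
\end{equation}
where $\mathcal P$ runs over the partitions of $S$. For disjoint $C$ and $Y$,
put $J(C,Y)=\sum_{\emptyset\ne C'\subseteq C}V_{C'\cup Y}$. A \emph{hypertree}
on $X$ is a family $T$ of subsets of size at least two, called edges, whose
bipartite incidence graph with $X$ is a tree.

\begin{proposition}\label{p:tree}
Suppose $\re E(S)\ge\sum_{j\in S}y_j$ for all $S$, and that there are
$\mu_D\ge0$ with $|J(C,Y)|\le\sum_{i\in C}\mu_{Y\cup\{i\}}$ for all disjoint
non-empty $C$ and $Y$. Then
\[
 |U_X|\le\exp\Big(-\sum_{j\in X}y_j\Big)\sum_T\prod_{D\in T}\mu_D ,
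\]
where the sum is over hypertrees on $X$.
\end{proposition}

\begin{proof}
Fix $j\in X$, and put $X_0=\{j\}$ and $E^0=E$. Given a strictly increasing
chain $X_0\subset\cdots\subset X_{p-1}$ and $s\in[0,1]^p$, define $E^p$ by
multiplying $V_D$ by $s_h$ for each $h\le p$ such that $D$ meets both $X_{h-1}$
and its complement. Suppose we cut $S$ along each $X_{h-1}$ independently, with
probability $1-s_h$. Then $E^p(S)$ is the expected sum of $E$ over the
resulting pieces, so $\re E^p(S)\ge\sum_{i\in S}y_i$.

For $S\supseteq X_{p-1}$, integrating the derivative in $s_p$ gives
\[
 e^{-E^{p-1}(S)}=e^{-E^{p-1}(X_{p-1})}e^{-E(S\setminus X_{p-1})}
 -\sum_{\emptyset\ne Y\subseteq S\setminus X_{p-1}}
 H_p(Y)\int_0^1e^{-E^p(S)}ds_p ,
\]
where
\[
 H_p(Y)=\sum_{\emptyset\ne C\subseteq X_{p-1}}V_{C\cup Y}
 \min_{i\in C}\sigma_{ip},\qquad
 \sigma_{ip}=\prod_{h<p:\,i\in X_{h-1}}s_h .
\]
In the term indexed by $Y$, set $X_p=X_{p-1}\cup Y$ and repeat. The process
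terminates, and gives
$e^{-E(S)}=\sum_{j\in D\subseteq S}U'_De^{-E(S\setminus D)}$ for all $S\ni j$,
with
\[
 U'_D=\sum_{p\ge0}(-1)^p\sum_{X_0\subset\cdots\subset X_p=D}
 \int_{[0,1]^p}e^{-E^p(D)}\prod_{h=1}^pH_h(X_h\setminus X_{h-1})\,ds .
\]
By \eqref{eq:UV}, the $U_D$ satisfy the same triangular equations, so
$U_X=U'_X$. Also,
\[
 |H_h(Y)|=\Big|\int_0^1J(\{i\in X_{h-1}:\sigma_{ih}>x\},Y)\,dx\Big|
 \le\sum_{i\in X_{h-1}}\sigma_{ih}\,\mu_{Y\cup\{i\}} .
\]
Insert this bound and expand the product. Each term corresponds to a hypertree
$T$ and an ordering $D_1,\ldots,D_p$ of its edges, in which $D_h$ meets
$X_{h-1}=X_0\cup D_1\cup\cdots\cup D_{h-1}$. If $m_h$ of the edges
$D_h,\ldots,D_p$ meet $X_{h-1}$, then $s_h$ appears to the power $m_h-1$, and
the powers of $s$ integrate to $\prod_hm_h^{-1}$. This is the probability of
the ordering when each edge is drawn uniformly from the unused edges meeting
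the current set. So its sum over the orderings of $T$ is one.
\end{proof}

\begin{proposition}\label{p:activity}
The constant $K_0$ can be chosen so that, under the assumptions of Lemma
\ref{l:key}, there are regular functions $\xi_X$ satisfying
\begin{equation}\label{eq:polymer}
 Z_S=\sum_{\mathcal F}\prod_{X\in\mathcal F}\xi_X,\qquad
 \max_j\sum_{X\ni j}3\|\xi_X\|_{(n_X)}e^{|X|}\le1 .
\end{equation}
Here $n_X=\min_{i\in X}n_i$, and $\mathcal F$ runs over all families, possibly
empty, of disjoint non-empty subsets of $S$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:UV} to $E(S)=\lambda G(v_S)$. Let $\Xi_X$ be the integral
\eqref{eq:Z} over $\R^X$, with $U_X$ in place of the exponential. Then
$Z_S=\sum_{\mathcal P}\prod_{X\in\mathcal P}\Xi_X$, so each $\Xi_X$ is a real
polynomial in the $Z_S$. The identity in \eqref{eq:polymer} holds with
$\xi_X=\Xi_X$ for $|X|\ge2$ and $\xi_{\{j\}}=\Xi_{\{j\}}-1$.

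Let $r\le1/A$ be a small constant, and assume $K_0\ge r^{-6}$. Fix $X$,
$\lambda\in\mathcal D$ and $t\in\R^X$. Put
\[
 \Lambda_j=|\lambda|n_j\ge r^{-6},\quad x_j=\Lambda_j^{1/2}t_j,\quad
 \nu_j=\Lambda_j\psi(t_j),\quad \zeta=1-\ii\alpha .
\]
For index vectors $I$ of length $p\ge2$, and sets $D$ of size at least two,
define
\[
 c_I=\frac{2^{p/2}r^{p-2}|f_I|}{p!},\qquad
 \mu_D=(\sqrt2\,r)^{|D|}\bar f_D+\sum_{I\supseteq D}c_I ,
\]
where $I\supseteq D$ means that every element of $D$ occurs in $I$.

\emph{Step 1: bounds near the minimum.} For complex $\tau$ with
$|\tau|\,\|t\|_\infty\le r$, let
\[
 E_\tau(S)=\lambda\sum_{p\ge2}\frac{\tau^{p-2}\zeta^p}{p!}
 \sum_{I\in S^p}g_I\prod_{i\in I}t_i .
\]
The term indexed by $I$ has modulus at most
\begin{equation}\label{eq:mono}
 c_I\prod_{i\in I}|x_i|^{2/p}\le c_I\,p^{-1}\sum_{i\in I}x_i^2 .
\end{equation}
By Condition \ref{c:deriv}, the terms with $p\ge3$ total at most
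$\sum_{p\ge3}(\sqrt2A)^pr^{p-2}\sum_{j\in S}x_j^2$ in modulus. Scaling $t$ to
zero in \eqref{eq:stable} shows that the quadratic part has real part at least
$A^{-1}\sum_{j\in S}x_j^2$. So for small $r$, the function $E_\tau$ satisfies
the first of the inequalities
\begin{equation}\label{eq:hyp}
 \re E(S)\ge\frac1{2A}\sum_{j\in S}y_j,\qquad
 |J(C,Y)|\le\sum_{i\in C}\mu_{Y\cup\{i\}}\prod_{j\in Y\cup\{i\}}(1+y_j),
\end{equation}
with $y_j=x_j^2$. It also satisfies the second. Indeed, $J(C,Y)$ consists of
the terms whose indices lie in $C\cup Y$, include all of $Y$, and meet $C$.
Assign each such term to one of its indices $i\in C$ with the largest $|x_i|$,
and use \eqref{eq:mono}.

If $\|t\|_\infty\le r$, then $E_1=E$, by analytic continuation along the
segment from $0$ to $\zeta t_S$.

\emph{Step 2: bounds on the whole contour.} We claim that $E$ satisfies
\eqref{eq:hyp} for every $t$, with $y_j=\nu_j$. The first inequality follows
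from \eqref{eq:stable}. Call $j$ small if $|t_j|\le r$, and large otherwise.
We have $|x_j|\le1+\nu_j$ for all $j$, $\nu_j=x_j^2$ for small $j$, and
$|x_j|\le r^2\nu_j$ for large $j$.

If every element of $Y$ is small, let $C_0$ be the set of small elements of
$C$. Otherwise let $C_0=\emptyset$. Step 1, applied on $C_0\cup Y$, gives the
required bound for $J(C_0,Y)$. Now add the other elements of $C$ one at a time.
With $D=Y\cup\{i\}$, adding $i$ to the current set $C'$ changes $J$ by
\[
 \sum_{D'\subseteq D}(-1)^{|D\setminus D'|}E(C'\cup D').
\]
This is the iterated integral of $\lambda G_D$ along the contours from $0$ to
$v_j$, $j\in D$. With $p=|D|$, its modulus is therefore at most
$2^{p/2}\bar f_D\prod_{j\in D}|x_j|\Lambda_j^{1/p-1/2}$. If $p\ge3$, each
$\Lambda_j^{1/p-1/2}\le r$. If $p=2$, then $D$ contains a large index. In
either case the change is at most
$(\sqrt2\,r)^p\bar f_D\prod_{j\in D}(1+\nu_j)$, which proves the claim.

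\emph{Step 3: expansion of $\Xi_X$.} Let $U_X^\tau$ be defined from $E_\tau$ by
\eqref{eq:UV}. Write $d_j$ for the number of edges of $T$ containing $j$, and
\[
 \mathcal M(y)=\sum_T\prod_{D\in T}\mu_D
 \prod_{j\in X}(1+y_j)^{d_j}e^{-y_j/(2A)} .
\]
Proposition \ref{p:tree} gives $|U_X|\le\mathcal M(\nu)$ and
$|U_X^\tau|\le\mathcal M(x^2)$, where $x^2=(x_j^2)_{j\in X}$. Expand
$U_X^\tau=\sum_{p\ge0}U_{X,p}\tau^p$. Cauchy's estimates give
$|U_{X,p}|\le\mathcal M(x^2)(\|t\|_\infty/r)^p$. Hence, for every $k\ge0$,
\begin{multline}\label{eq:rem}
 2^{-|X|/2}\Big|U_X\prod_{j\in X}\{1-\ii\chi_j'(t_j)\}
 -\zeta^{|X|}\sum_{p<2k}U_{X,p}\Big|\\
 \le2\Big(\frac{2\|t\|_\infty}r\Big)^{2k}\mathcal M(x^2)
 +1\{\|t\|_\infty>r/2\}\,\mathcal M(\nu).
\end{multline}
For $\|t\|_\infty\le r/2$ this follows by summing the tail of the series at
$\tau=1$. Otherwise it follows by bounding each term on the left separately.

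Each $U_{X,p}$ is a finite sum of polynomials times integrable Gaussian
functions of $t$. Also, $U_X^\tau$ is unchanged by
$(\tau,t,\lambda)\mapsto(\tau/c,ct,\lambda/c^2)$ for real $c\ne0$. So
$\lambda^{|X|/2}\int U_{X,p}\,dt$ vanishes for odd $p$. For $p=2l$ it is a
constant multiple of $\lambda^{-l}$ on the real axis, and hence on
$\mathcal D$ by analytic continuation. When $X=\{j\}$, the term $p=0$
contributes exactly $1$ to $\Xi_X$.

Put $\Lambda=|\lambda|n_X$ and $K_1=16A/r^2$. Taking $y=x^2$ for the factor
$(2\|t\|_\infty/r)^{2k}$ in \eqref{eq:rem}, and $y=\nu$ for the indicator, each
is at most
\[
 \Big(\frac{4\sum_jy_j}{r^2\Lambda}\Big)^k
 \le k!\Big(\frac{K_1}\Lambda\Big)^k\exp\Big(\frac1{4A}\sum_jy_j\Big).
\]
In both cases $y_j\ge|x_j|-1$. So there is a constant $M\ge1$, not depending on
$r$, such that
\[
 A\int_\R(1+y_j)^pe^{-y_j/(4A)}dx_j\le M^{p+1}p!\qquad(p\ge0).
\]
Since $\sqrt2\,|\lambda g_{jj}/(2\pi)|^{1/2}dt_j\le A\,dx_j$, integrating
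\eqref{eq:rem} shows that $\Xi_X$ is regular, with
\begin{equation}\label{eq:Xi}
 |R_k\Xi_X|\le3k!\Big(\frac{K_1}\Lambda\Big)^kW_X,\qquad
 W_X=\sum_T\prod_{D\in T}\mu_D\prod_{j\in X}M^{d_j+1}d_j!\,.
\end{equation}

\emph{Step 4: summing over $X$.} Let $M_1=2eM^2$. By Condition \ref{c:deriv},
\[
 \sum_{D\ni j}\mu_DM_1^{|D|}\le2\kappa M_1^2
 +\sum_{p\ge2}p(\sqrt2\,rAM_1)^p
 +\sum_{p\ge3}p\,r^{p-2}\{\sqrt2A(1+M_1)\}^p .
\]
Fix $r$ small enough, and then $K_0$ large enough, that this is at most $1/36$.

For $|X|\ge2$ every $d_i\ge1$, so $eM^{d_i+1}\le(eM^2)^{d_i}$. Root $T$ at $j$,
and let $o_i$ be the number of edges leading from $i$ away from the root. Then
$d_i!\le(o_i+1)!\le2^{o_i}o_i!$. The contribution of $T$ to $e^{|X|}W_X$ is
thus at most
\[
 \prod_{D\in T}\mu_D(eM^2)^{|D|}\prod_i2^{o_i}o_i!\,.
\]
Let $S_h$ be the largest sum of these weights over hypertrees with a given root
and depth at most $h$, including the hypertree with no edges. Then $S_0=1$. If
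$S_h\le2$, summing over the unordered set of $o$ edges at the root gives
\[
 S_{h+1}\le\max_j\sum_{o\ge0}
 \Big\{2\sum_{D\ni j}\mu_D(eM^2)^{|D|}2^{|D|-1}\Big\}^o\le\frac{36}{35}.
\]
By induction, $\sum_{X\ni j,\,|X|\ge2}e^{|X|}W_X\le1/35$. If $K_0\ge K_1$, then
by \eqref{eq:Xi} these sets contribute at most $9/35$ to the sum in
\eqref{eq:polymer}.

Finally, $W_{\{j\}}=M$ and $R_0\xi_{\{j\}}=R_1\Xi_{\{j\}}$, so \eqref{eq:Xi}
gives $\|\xi_{\{j\}}\|_{(n_j)}\le3MK_1/K_0$. This set contributes at most $1/2$
once $K_0\ge18eMK_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:key}]
We use the convergence theorem of Koteck\'y and Preiss (1986), in the following
form (Friedli and Velenik, 2017, Proposition 5.3 and Theorem 5.4, with
$a(X)=|X|$). There are real coefficients $c(X_1,\ldots,X_p)$, depending only on
which of the sets intersect, with these properties. If $w_X\ge0$ and
$\sum_{X\ni j}w_Xe^{|X|}\le1$ for all $j$, then for all $j$,
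\begin{equation}\label{eq:KP}
 \sum_{p\ge1}\ \sum_{X_1,\ldots,X_p:\,j\in\bigcup_hX_h}
 |c(X_1,\ldots,X_p)|\prod_hw_{X_h}\le1 .
\end{equation}
If also $|\xi_X|\le w_X$, then the sum over $\mathcal F$ in \eqref{eq:polymer}
is the exponential of
\[
 \sum_{p\ge1}\ \sum_{X_1,\ldots,X_p\subseteq S}
 c(X_1,\ldots,X_p)\prod_h\xi_{X_h}.
\]

Take $w_X=3\|\xi_X\|_{(n_X)}$. In the last series with $S=\{1,\ldots,d\}$, let
$\Phi_j$ be the sum of the terms for which the smallest element of
$\bigcup_hX_h$ is $j$. These terms are real for real $\lambda$, so the identity
in the lemma holds. For regular $F$ and $H$,
\[
 R_k(FH)=\sum_{l<k}F_l\lambda^{-l}R_{k-l}H+(R_kF)H .
\]
Since $\sum_{l=0}^kl!(k-l)!\le3k!$, we have
$\|FH\|_{(n)}\le3\|F\|_{(n)}\|H\|_{(n)}$. Every set occurring in $\Phi_j$ has
$n_X\ge n_j$, so $\|\prod_h\xi_{X_h}\|_{(n_j)}\le\prod_hw_{X_h}$. By
\eqref{eq:KP}, the series for $\Phi_j$ converges absolutely in norm. So
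$\Phi_j$ is regular and $\|\Phi_j\|_{(n_j)}\le1$.

For real $\lambda$ we have used \eqref{eq:growth} only with $\omega=0$, which
gives the last statement of the lemma.
\end{proof}

\section{Proofs for examples}\label{app:examples}
Here $c$ and $C$ denote positive constants depending only on $B$, and $\asymp$
denotes equality up to such constants. We check \eqref{eq:growth} using the
following observation.

\begin{lemma}\label{l:turn}
Let $c\le1\le C$, $0<\alpha\le c/(8C)$ and $A\ge8/(c\alpha)$, and let
$(\omega,s)$ be as in Condition \ref{c:growth}. If $h\ge0$, $h_1\ge ch$ and
$|H-h+\ii s\alpha h_1|\le C\alpha^2h$, then
$\re(e^{\ii\omega}H)\ge c\alpha h/4$.
\end{lemma}

\begin{proof}
The real part is at least $h\cos\omega+s\alpha h_1\sin\omega-C\alpha^2h$. This
is at least $h/2$ when $\omega=0$, and at least $h(-1/A+c\alpha/2-C\alpha^2)$
when $(\omega,s)=(\omega_0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:reparam}]
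Let $H(t)=G(DWt)$, where $D$ is diagonal with entries $(n_*/n_j)^{1/2}$. The
Hessian of $H$ at zero is $n_*$ times the identity. Since
$(n_*/n_j)^{1/2-1/p}\le1$, the chain rule shows that the array with entries
$\sup_\Omega|H_I|/n_*$, $|I|=p$, has norm at most $B^{2p}p!$. So Condition
\ref{c:deriv} holds for $\chi(t)=\alpha t$ with $\alpha\le1/B$.

Put $r=1/(12B^6)$. On $[-r,r]^d$, the Hessian of $H$ is within $n_*/2$ in norm
of its value at zero. Let $t^*$ be the point of this cube nearest to $t$. Then
$H(t^*)\ge n_*\sum_j(t_j^*)^2/4$ and $|H_j(t^*)-n_*t_j^*|\le n_*r/2$. By
convexity,
\[
 H(t)\ge H(t^*)+\sum_jH_j(t^*)(t_j-t_j^*)\ge\frac{n_*r}4\sum_j\psi(t_j).
\]
Convexity also gives $t^T\nabla H(t)\ge H(t)$. For $\alpha\le1/(2B)$, Cauchy's
estimates for $z\mapsto H(zt)$ give
\[
 |H\{(1-\ii s\alpha)t\}-H(t)+\ii s\alpha\,t^T\nabla H(t)|\le2B^3\alpha^2H(t).
\]
Condition \ref{c:growth} now follows from Lemma \ref{l:turn}.
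\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
(a) The conditions are checked in the proof of Proposition \ref{p:intercept},
taking the Poisson case with $Q=0$. The integral over coordinate $j$ is
$e^{n_j}n_j^{-n_j}\Gamma(n_j)$. Binet's formula (Ahlfors, 1979, Chapter 5)
therefore gives
\[
 \ell-\tilde\ell_1=\sum_j\frac1\pi\int_0^\infty\frac{n_j}{n_j^2+t^2}
 \log\frac1{1-e^{-2\pi t}}\,dt .
\]
Expanding the fraction as a finite geometric series shows that $|\epsilon_k|$
is the same expression with an extra factor $(t/n_j)^{2\lfloor k/2\rfloor}$ in
the integrand. This tends to infinity with $k$. The logarithm is at least
$e^{-2\pi t}$, and restricting the integrals to $[n_j,n_j+1]$ and to $[k,k+1]$
gives the two bounds.

(b) Take $\chi_j(t)=t\tan(\pi/8)$, and write $h(v)=\{v^2/(1+v^2)\}^p$. On the
contours, $-\pi/4\le\arg v^2\le0$, so $|h(v)|\le|v|^2$. With $A=8$, we have
$\re(e^{\ii\omega}v^2)\ge|v|^2/2$ in both cases of Condition \ref{c:growth},
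which gives \eqref{eq:growth}. Condition \ref{c:deriv} holds because $|h|\le1$
for $|v|\le1/2$.

Let $T\sim N(0,1/m)$. The log-integrals differ by
\[
 -d\log\mathbb E\,e^{-mh(T)/8}\ge d\,\mathbb E\,h(T)/16 .
\]
The event $mT^2\ge(pm)^{1/2}$ has probability at least
$\frac12\exp\{-2(pm)^{1/2}\}$, and on this event
$h(T)\ge e^{-p/T^2}\ge\exp\{-(pm)^{1/2}\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:intercept}]
In the logistic case, $b$ is holomorphic off the cuts $\pm\ii[\pi,\infty)$, and
$|b''(x+\ii y)|^{-1}=4\sinh^2(x/2)+4\cos^2(y/2)$. Therefore
\begin{equation}\label{eq:b}
 |b''(x+\ii y)|\le Cb''(x)\qquad\text{if }|x|\ge1\text{ or }|y|\le1 .
\end{equation}
In the Poisson case this holds for all $x$ and $y$. Cauchy's estimates give
$|b^{(p)}(\eta)|\le Cp!\,b''(\eta)$ for real $\eta$ and $p\ge2$. The only
non-zero mixed derivatives of $G$ are the constants $Q_{ij}$. So Condition
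\ref{c:deriv} holds if $n_*\ge1$, and $\kappa\le B/n_*$.

To choose $\chi_j$, put $T=\infty$ in the Poisson case. In the logistic case we
may assume $\hat u_j\le0$, by reflecting coordinate $j$, and we put
$T=\max(1,-\hat u_j)$. Let $\chi_j=\alpha\tilde\chi_j$, where
\[
 \tilde\chi_j(t)=\begin{cases}t&t\le1,\\1&1\le t\le T,\\1+t-T&t\ge T.\end{cases}
\]
For $c(i)=j$, write $b_i=b''(\hat\eta_i)$. Then
$h_i''(t)\asymp b_ie^{\min(t,2T-t)}$. Integrating,
\begin{align*}
 |h_i'(t)|&\asymp b_i\min(|t|,1),& h_i(t)&\asymp b_i\psi(t)&&(t\le1),\\
 h_i'(t)&\asymp b_ie^{\min(t,T)},&
 h_i(t)&\asymp b_ie^{\min(t,T)}\tilde\chi_j(t)&&(t\ge1).
\end{align*}
With $\delta_j(t)=t-\tilde\chi_j(t)$, it follows that
\begin{equation}\label{eq:h}
 \tilde\chi_jh_i'\ge ch_i,\qquad \tilde\chi_j^2h_i''\le Ch_i,\qquad
 h_i\ge cb_i(\psi+\delta_j^2).
\end{equation}
In the logistic case, $|\hat\eta_i+t|\le1$ implies $|\tilde\chi_j(t)|\le B+3$.
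So for small $\alpha$ the contours avoid the cuts, and \eqref{eq:b} applies on
them. Taylor's theorem and \eqref{eq:h} give
\[
 |h_i(t-\ii s\alpha\tilde\chi_j)-h_i(t)+\ii s\alpha\tilde\chi_jh_i'(t)|
 \le C\alpha^2h_i(t).
\]
Choose $\alpha$ and $A$ as in Lemma \ref{l:turn}. Then, for $t\in\R^d$,
$v=t-\ii s\chi(t)$ and $\delta=(\delta_j(t_j))_j$,
\begin{equation}\label{eq:data}
 \re\Big\{e^{\ii\omega}\sum_ih_i(v_{c(i)})\Big\}
 \ge c\alpha\sum_jn_j\{\psi(t_j)+\delta_j^2\}.
\end{equation}
Now $v=(1-\ii s\alpha)t+\ii s\alpha\delta$, and
$\re\{e^{\ii\omega}(1-\ii s\alpha)^2\}\ge\alpha$ in both cases of Condition
\ref{c:growth}. Writing $|t|_Q^2=t^TQt$, the Cauchy--Schwarz inequality gives
\[
 \re(e^{\ii\omega}v^TQv)\ge\alpha\big(|t|_Q^2-3|t|_Q|\delta|_Q-|\delta|_Q^2\big)
 \ge-4\alpha B\sum_j\delta_j^2 .
\]
For large $n_*$ this is absorbed by \eqref{eq:data}. So Condition
\ref{c:growth} holds, and Theorem \ref{thm:main} applies.

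In the multilevel model, start from the precision matrix $\sigma_2^{-2}I$, and
add the effects of the higher-level clusters one at a time, from the lowest
level upwards. Adding an effect of variance $\sigma^2$ changes the block $Q_0$
for that cluster to
\[
 Q_0-\frac{\sigma^2rr^T}{1+\sigma^2\mathbf1^Tr},\qquad r=Q_0\mathbf1,
\]
by the Sherman--Morrison formula. The new vector of row sums is
$r/(1+\sigma^2\mathbf1^Tr)$. By induction, $Q$ has positive row sums,
non-positive off-diagonal entries, and diagonal entries at most
$\sigma_2^{-2}$. Hence $\|Q\|\le2\sigma_2^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:design}]
If $|z-1|$ is small enough, depending on $B$, then every disc of radius $1/2$
centred on the line $\hat\eta_i+z\R$ lies in the region covered by
\eqref{eq:b}. So $|h_i^{(p)}(zx)|\le C2^pp!\,e^{-|x|/2}$ for real $x$ and
$p\ge2$. Together with the bounds on $Z$ and $Q$, this gives the derivative
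bounds in Proposition \ref{p:reparam}, with a larger value of $B$. Integrating
twice gives $|h_i(zx)|\le C\psi(x)\le Ch_i(x)$, and so $|G(zv)|\le CG(v)$.
Since $G$ is convex, Proposition \ref{p:reparam} and Theorem \ref{thm:main}
apply.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:alldata}]
By Proposition \ref{p:intercept}, it is enough to show that $n_*\ge c\log m$.
Suppose the smallest coordinate of $\hat u$ is $\hat u_j=-T<0$. The assumptions
on $Q$ give $(Q\hat u)_j\le-T/B$. Since $\hat u$ is a stationary point,
$y_i\ge0$ and $b'(\eta)\le e^\eta$,
\[
 T/B\le\sum_{i:c(i)=j}\{b'(\hat\eta_i)-y_i\}\le Bme^{B-T}.
\]
For binary responses, the same argument applied to $1-y_i$ treats the largest
coordinate. So $T\le Cme^{-T}$, where now $T=\|\hat u\|_\infty$ for binary
responses and $T=\max(0,-\min_j\hat u_j)$ for counts. In both cases
$n_*\ge cme^{-T}$. If $T\le\frac12\log m$, this is at least $cm^{1/2}$.
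Otherwise it is at least $cT\ge c\log m$.
\end{proof}
\end{appendices}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abdesselam, A., Procacci, A. and Scoppola, B. (2009). Clustering bounds
on $n$-point correlations for unbounded spin systems. arXiv:0901.4756.
\item Ahlfors, L. V. (1979). \emph{Complex Analysis}, 3rd edition. McGraw-Hill.
\item Brydges, D. C. (1986). A short course on cluster expansions. In
\emph{Critical Phenomena, Random Systems, Gauge Theories}. North-Holland.
\item Brydges, D. and Federbush, P. (1978). A new form of the Mayer expansion
in classical statistical mechanics. \emph{J. Math. Phys.} 19, 2064--2067.
\item Eckmann, J.-P., Magnen, J. and S\'en\'eor, R. (1975). Decay properties
and Borel summability for the Schwinger functions in $P(\Phi)_2$ theories.
\emph{Comm. Math. Phys.} 39, 251--271.
\item Friedli, S. and Velenik, Y. (2017). \emph{Statistical Mechanics of
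Lattice Systems}. Cambridge University Press.
\item Helffer, B. and Sj\"ostrand, J. (1992). Semiclassical expansions of the
thermodynamic limit for a Schr\"odinger equation. \emph{Ast\'erisque} 210,
135--181.
\item Katsevich, A. (2024). The Laplace asymptotic expansion in high
dimensions. arXiv:2406.12706.
\item Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace
asymptotics up to the concentration threshold. arXiv:2602.23151.
\item Koteck\'y, R. and Preiss, D. (1986). Cluster expansion for abstract
polymer models. \emph{Comm. Math. Phys.} 103, 491--498.
\item Le Guillou, J. C. and Zinn-Justin, J. (1977). Critical exponents for the
$n$-vector model in three dimensions from field theory. \emph{Phys. Rev.
Lett.} 39, 95--98.
\item Ogden, H. (2018). On the error in Laplace approximations of
high-dimensional integrals. arXiv:1808.06341v1.
\item Serone, M., Spada, G. and Villadoro, G. (2017). The power of perturbation
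theory. arXiv:1702.04148.
\item Shun, Z. and McCullagh, P. (1995). Laplace approximation of high
dimensional integrals. \emph{J. R. Statist. Soc. B} 57, 749--760.
\item Sj\"ostrand, J. (2000). Complete asymptotics for correlations of Laplace
integrals in the semi-classical limit. \emph{M\'em. Soc. Math. France} 83.
\item Sokal, A. D. (1980). An improvement of Watson's theorem on Borel
summability. \emph{J. Math. Phys.} 21, 261--263.
\item Tang, Y. and Reid, N. (2025). Laplace and saddlepoint approximations in
high dimensions. \emph{Bernoulli} 31, 1759--1788.
\end{list}

\end{document}
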